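# A square-root law for Hessian modifications in matrix-free equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** When an inexact Newton method for nonconvex equality constrained optimization rejects a trial step for lack of curvature, it shifts the Hessian block of the primal–dual matrix by a multiple of the identity and restarts its Krylov solver. We ask how much of this repeated work is necessary. Let the Hessian, the Jacobian and the shifts have norm at most one, and let $\kappa\ge200$ bound the norms of the inverses of the shifted matrices. We show that the systems for $p$ shifts, at least $200/\kappa$ apart, can be solved to relative residual $\varepsilon\le10^{-2}$ with $O(\sqrt p\,\kappa\log(1/\varepsilon))$ matrix–vector products. This is the worst-case cost of $\sqrt p$ solves. The method is a single Lanczos process and needs no projections or inertia information. We prove a matching lower bound for randomized algorithms in unrestricted dimension. For $\varepsilon\le\kappa^{-12}$, we also show that the steps for all shifts in $[0,1]$ that satisfy the conditioning bound cost $\Theta(\kappa^{3/2}\log^2(1/\varepsilon))$ products. All results assume exact arithmetic.

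**Keywords** Constrained optimization · Nonconvex programming · Hessian modification · Shifted linear systems · Krylov subspace methods · Lower complexity bounds

**Mathematics Subject Classification (2020)** 65F10 · 65K05 · 68Q17 · 90C26 · 90C55

## 1 Introduction

This paper concerns the step computation in matrix-free methods for

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are smooth and need not be convex. Byrd, Curtis and Nocedal [1] proposed an inexact Newton method for (1.1) that does without the inertia of the primal–dual matrix. It monitors the iterates of a Krylov solver and increases a shift $\mu I$ in the Hessian when a trial step shows too little curvature. Related strategies appear in [2,3]. In the implementation of [1], every change of $\mu$ restarts the solver, and only the last trial step is kept.

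Without constraints the restarts are avoidable, because Krylov subspaces are invariant under shifts. With constraints, only one block of the matrix is shifted and the invariance is lost. It is natural to ask whether $p$ modifications then cost one solve or $p$ solves.

Our answer is that they cost $\sqrt p$ solves in the worst case, provided the shifts are separated on the scale of the smallest singular value of the modified matrices. We restore shift invariance by embedding all $p$ systems in one symmetric matrix that holds $p$ copies of the multipliers. A product with this matrix requires no more derivative products than one with the primal–dual matrix. Its norm is $O(\sqrt p)$, and no algorithm can avoid this factor. The same tools determine the cost, at high accuracy, of the whole path of modified steps. They also show that the saving can disappear if the shifts are clustered or the identity is replaced by a singular matrix.

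Section 2 states the problem and reviews earlier work. Section 3 explains where the square root comes from. The method is developed in Sect. 4 and analyzed in Sect. 5. Section 6 contains the lower bounds, and Sect. 7 discusses the scope of the results.

## 2 An outline of the problem

Fix an iterate $(x,\lambda)$. Let $g$ be the gradient of $f$, $A$ the Jacobian of $c$, and $W$ the Hessian of the Lagrangian or a symmetric approximation of it. The modified Newton step $z=(d,\delta)$ solves

$$K(\mu)z=b,\qquad K(\mu)\triangleq\begin{bmatrix}W+\mu I&A^T\\A&0\end{bmatrix},\qquad b=\begin{bmatrix}a\\h\end{bmatrix}\triangleq-\begin{bmatrix}g+A^T\lambda\\c\end{bmatrix}. \tag{2.1}$$

We call $z$ an *$\varepsilon$-solution at $\mu$* if $\|b-K(\mu)z\|\le\varepsilon\|b\|$. After a common rescaling, we may impose the following throughout.

**Assumption 1** We have $\|W\|\le1$ and $\|A\|\le1$, and all shifts lie in $[0,1]$.

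Nothing is assumed about the inertia of $K(\mu)$. We measure work in *calls*, where one call returns $(Wv,Av,A^Ty)$ for vectors $v$ and $y$ chosen by the algorithm.

Given $M\subset[0,1]$, the task is to produce an $\varepsilon$-solution at every $\mu\in M$ for which $\|K(\mu)^{-1}\|\le\kappa$. If $M$ is infinite, the output is a function of $\mu$ that can be evaluated without further calls. Let $\operatorname{Comp}(M,\kappa,\varepsilon)$ be the least number of calls with which a randomized algorithm accomplishes this with probability at least $2/3$ on every instance $(W,A,b)$, of any dimension. Our algorithms are deterministic.

For one system, MINRES [10] needs $O(\kappa\log(1/\varepsilon))$ calls. Dereziński, Epperly and Meyer [4] proved that this order is optimal for symmetric indefinite systems, even with randomization; see also Shamir [13]. Without constraints, the same number of calls serves all shifts. This is the basis of multi-shift solvers [6] and of their use in cubic regularization [5].

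For (2.1), the standard approaches are of two kinds. One may solve the systems in turn, possibly with warm starts or subspace recycling [16]. The general bound is then $O(p\kappa\log(1/\varepsilon))$. Alternatively, one may work in the null space of $A$ [7,15], where shift invariance holds. Every iteration then needs a projection, and the usual matrix-free estimate is of order $\kappa/\sigma_{\min}(A)$ calls, up to logarithms. This can be as large as $\kappa^2$. We know of no earlier bound of order $\sqrt p\,\kappa$, and of no lower bound for (2.1) that grows with $p$.

*Notation.* Norms are Euclidean or spectral, and logarithms are natural. We write $e_j$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $E\triangleq\operatorname{diag}(I_n,0)$. The shifts $\mu_1,\dots,\mu_p$ are *$\Delta$-separated*, where $0<\Delta\le1$, if $|\mu_i-\mu_j|\ge\Delta$ for $i\ne j$. We set $D\triangleq\operatorname{diag}(\mu_1,\dots,\mu_p)$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

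## 3 Well-conditioned modifications

We first show that a Jacobian cannot be very ill conditioned if many of the modified matrices are well conditioned. For $\Delta$-separated shifts, define $p\times p$ matrices $H$ and $J$ with zero diagonals by

$$H_{ji}\triangleq\frac{\Delta}{\mu_j-\mu_i},\qquad J_{ji}\triangleq H_{ji}^2\qquad(i\ne j).$$

Then

$$\|H\|\le\pi\quad\text{and}\quad\|J\|\le\pi^2/3. \tag{3.1}$$

The first bound is the generalized Hilbert inequality of Montgomery and Vaughan [8]. The second holds because $J$ is symmetric and nonnegative, with row sums at most $2\sum_{k\ge1}k^{-2}$.

**Lemma 1** *If the shifts are $\Delta$-separated and $\|K(\mu_j)^{-1}\|\le\kappa$ for all $j$, then*

$$\sigma_{\min}(A)^2\ge\frac{p}{\kappa^2+2\pi\kappa/\Delta}.$$

*Proof* Let $\|h\|=1$, $(d_j,\delta_j)=K(\mu_j)^{-1}(0,h)$ and $\varphi_j=h^T\delta_j$. Then $\|d_j\|\le\kappa$ and $|\varphi_j|\le\kappa$. Since $Ad_i=h$, we have $d_i^T(W+\mu_jI)d_j=-\varphi_j$. Exchanging $i$ and $j$ and subtracting gives $(\mu_j-\mu_i)d_i^Td_j=\varphi_i-\varphi_j$. Hence, by (3.1),

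$$\Big\|\sum_jd_j\Big\|^2=\sum_j\|d_j\|^2-\frac2\Delta\varphi^TH\mathbf 1\le p\Big(\kappa^2+\frac{2\pi\kappa}{\Delta}\Big).$$

The average of the $d_j$ solves $Ad=h$, and $h$ is an arbitrary unit vector. The bound follows. □

If $\Delta\ge1/\kappa$, then $\sigma_{\min}(A)\ge\sqrt p/(3\kappa)$. A system with the Jacobian alone can therefore be solved in about $\kappa/\sqrt p$ calls. If each modified step required one such solve of its own, the total would be $\sqrt p\,\kappa$. This is only a heuristic, but Sect. 6 shows that this situation does occur. For null space methods, Lemma 1 improves the estimate of Sect. 2 only to $\kappa^2/\sqrt p$. Thus $\sqrt p\,\kappa$ is smaller than both standard estimates whenever $1\ll p\ll\kappa$.

## 4 A shift-invariant primal–dual method

Choose weights $w_1,\dots,w_p\ge1$, put $s_i\triangleq\sqrt{w_i}$, and define

$$\mathcal K\triangleq\begin{bmatrix}W&s^T\otimes A^T\\s\otimes A&-D\otimes I\end{bmatrix},\qquad\mathbf b\triangleq\begin{bmatrix}a\\s\otimes h\end{bmatrix}. \tag{4.1}$$

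We call $\mathcal K$ the *lifted matrix*. Multiplying it by $(d,y_1,\dots,y_p)$ takes one call, at $d$ and $\sum_is_iy_i$. The system $(\mathcal K+\mu_jI)(d,y_1,\dots,y_p)=\mathbf b$ reads

$$(W+\mu_jI)d+A^T\sum_is_iy_i=a,\qquad s_i(Ad-h)+(\mu_j-\mu_i)y_i=0\quad(1\le i\le p). \tag{4.2}$$

The equation with $i=j$ enforces $Ad=h$, and the others then give $y_i=0$ for $i\ne j$. Thus a shift of the *whole* lifted matrix reproduces a shift of the Hessian block alone.

For other values of $\mu$, eliminating the $y_i$ from $\mathcal K+\mu I$ gives the penalty matrix

$$W+\mu I+\Big(\sum_i\frac{w_i}{\mu_i-\mu}\Big)A^TA.$$

Its penalty parameter has a pole at each shift of interest. The representation of a rational matrix function as a Schur complement is a familiar device for rational eigenvalue problems [17].

Unit weights can lose a factor $\log p$, since $\sum_{i\ne j}(\mu_j-\mu_i)^{-1}$ may be as large as order $\Delta^{-1}\log p$. The following weights remove this factor. They depend only on the shifts, and their construction adapts an iteration of Rubio de Francia [12]. Absolute values and inequalities of vectors are componentwise.

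**Lemma 2** *For $\Delta$-separated shifts there exists $w\ge\mathbf 1$ with*

$$\sum_iw_i\le2p\quad\text{and}\quad|Hw|+Jw\le13w. \tag{4.3}$$

*Proof* Since $\pi+\pi^2/3<13/2$, (3.1) shows that $w\mapsto\mathbf 1+(|Hw|+Jw)/13$ is a contraction of the nonnegative orthant with constant $1/2$. Its fixed point satisfies $w\ge\mathbf 1$ and the second inequality. It also satisfies $\|w\|\le\sqrt p+\|w\|/2$, so $\sum_iw_i\le\sqrt p\,\|w\|\le2p$. □

The method applies multi-shift MINRES to (4.1).

**Algorithm LMS**: *Lifted MINRES with Shifts*

> Choose shifts $\mu_1,\dots,\mu_p$ and weights $w\ge\mathbf 1$
> Start the Lanczos process for $\mathcal K$ from $\mathbf b$
> **for** $k=1,2,\dots$
> &emsp; Perform one Lanczos iteration (one call)
> &emsp; **for** $j=1,\dots,p$
> &emsp;&emsp; Update the MINRES iterate $(d,y_1,\dots,y_p)$ for $\mathcal K+\mu_jI$
> &emsp;&emsp; Set $z_j^k\leftarrow(d,\sum_is_iy_i)$
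> &emsp; **endfor**
> **endfor**

Only the images $z_j^k$ are needed, so the MINRES recurrences can be applied to the images of the Lanczos vectors. Storage and vector work per iteration are then $O(p(n+t))$. The same recurrences yield $Wd$, $Ad$ and $A^T\delta$ for every trial step. Hence the termination tests and the modification test of [1] require no additional calls. When a modification is requested, one passes from $z_j^k$ to $z_{j+1}^k$ and the Lanczos process continues.

## 5 Complexity analysis

We begin with the inverse of a shifted lifted matrix, in a form that will also serve for the lower bounds. For a symmetric matrix $F$ and a matrix $G$, let

$$\mathcal K_j(F,G)\triangleq\begin{bmatrix}F&s^T\otimes G^T\\s\otimes G&(\mu_jI-D)\otimes I\end{bmatrix},$$

so that $\mathcal K+\mu_jI=\mathcal K_j(W+\mu_jI,A)$. Define also

$$Z_j\triangleq\sum_{i\ne j}\frac{(e_i-\frac{s_i}{s_j}e_j)(e_i-\frac{s_i}{s_j}e_j)^T}{\mu_j-\mu_i},\qquad\gamma_j\triangleq\|Z_j\|.$$

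**Lemma 3** *Let the shifts be distinct and $w\ge\mathbf 1$. If $K'=\begin{bmatrix}F&G^T\\G&0\end{bmatrix}$ is nonsingular, then so is $\mathcal K_j(F,G)$, and*

$$\|\mathcal K_j(F,G)^{-1}\|\le\|K'^{-1}\|+\gamma_j.$$

*For $\Delta$-separated shifts and the weights of Lemma 2, $\gamma_j\le17/\Delta$.*

*Proof* Consider the system with unknown $(d,y_1,\dots,y_p)$ and right-hand side $(a,h_1,\dots,h_p)$, and put $\bar y=\sum_is_iy_i$. The first block equation and the equation with index $j$ give $(d,\bar y)=K'^{-1}(a,h_j/s_j)$. The remaining equations give

$$y_i=\frac{h_i-(s_i/s_j)h_j}{\mu_j-\mu_i}\quad(i\ne j),\qquad y_j=\frac{\bar y}{s_j}-\sum_{i\ne j}\frac{s_i}{s_j}y_i.$$

Therefore

$$\mathcal K_j(F,G)^{-1}=\Gamma^TK'^{-1}\Gamma+\operatorname{diag}(0,Z_j\otimes I),$$

where $\Gamma(a,h_1,\dots,h_p)=(a,h_j/s_j)$ has norm at most one. This proves the first claim.

The diagonal entries of $Z_j$ are $(\mu_j-\mu_i)^{-1}$ for $i\ne j$ and $(Hw)_j/(\Delta w_j)$ for $i=j$. By (4.3), they are at most $13/\Delta$ in magnitude. The off-diagonal part is confined to row and column $j$, and its norm is $\Delta^{-1}\sqrt{(Jw)_j/w_j}\le\sqrt{13}/\Delta$. Finally, $13+\sqrt{13}<17$. □

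The convergence bound for each shift depends only on the conditioning of its own system. The other matrices $K(\mu_i)$ may even be singular.

**Theorem 5.1** *Let the shifts be distinct, $0<\varepsilon<1$, $\kappa\ge1$ and $\|K(\mu_j)^{-1}\|\le\kappa$. Then $z_j^k$ is an $\varepsilon$-solution at $\mu_j$ whenever*

$$k\ge4+\chi\log(2e/\varepsilon),\qquad\chi\triangleq(2+\|s\|)(\kappa+\gamma_j).$$

*For $\Delta$-separated shifts and the weights of Lemma 2,*

$$\chi\le3.5\sqrt p\,(\kappa+17/\Delta).$$

*Proof* Put $L=2+\|s\|$ and $S=\mathcal K+\mu_jI$. By Assumption 1 and Lemma 3, the eigenvalues of $S$ satisfy $L/\chi\le|\lambda|\le L$. By (4.2), $\mathbf b=SX$ with $\|X\|\le\|K(\mu_j)^{-1}b\|\le\kappa\|b\|$.

Let $\mathcal T_m$ denote the Chebyshev polynomial of degree $m$. Take $m=\lceil\chi/2\rceil$ and $l=\lceil(\chi/2)\log(2/\varepsilon)\rceil$, and define

$$\psi_1(\lambda)=\frac{(-1)^mL\,\mathcal T_{2m+1}(\lambda/L)}{(2m+1)\lambda},\qquad\psi_2(\lambda)=\frac{\mathcal T_l\big(\frac{\chi^2+1-2\chi^2\lambda^2/L^2}{\chi^2-1}\big)}{\mathcal T_l\big(\frac{\chi^2+1}{\chi^2-1}\big)}.$$

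Both are classical residual polynomials (see [9,11]) and equal one at zero. Their product has degree $2m+2l\le k$. On the spectrum of $S$,

$$|\lambda\psi_1(\lambda)|\le L/\chi\le1/\kappa\quad\text{and}\quad|\psi_2(\lambda)|\le2e^{-2l/\chi}\le\varepsilon.$$

The MINRES residual therefore has norm at most $\|\psi_1(S)\psi_2(S)SX\|\le\varepsilon\|b\|$.

By (4.2), its first block is the first block of $b-K(\mu_j)z_j^k$. Its block with index $j$ is $s_j$ times the second block of $b-K(\mu_j)z_j^k$. Since $s_j\ge1$, the first claim follows. The second follows from Lemma 3 and $\|s\|\le\sqrt{2p}$. □

Interpolation extends this result to arbitrary sets of shifts. The well-conditioned shifts need not be known in advance.

**Theorem 5.2** *Let $\kappa\ge1$ and $0<\varepsilon\le1/2$. If $M\subset[0,1]$ is covered by $P$ intervals of length $1/\kappa$, then*

$$\operatorname{Comp}(M,\kappa,\varepsilon)=O\big(\sqrt P\,\kappa\log^2(1/\varepsilon)\big).$$

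*Proof* Divide $[0,1]$ into $\lceil4\kappa\rceil$ cells of equal length $\Delta$, so that $1/(5\kappa)\le\Delta\le1/(4\kappa)$. Only $O(P)$ cells meet $M$. In each of these, place the $m=\lceil\log_3(2/\varepsilon)\rceil$ Chebyshev interpolation nodes. For fixed $l$, the $l$th nodes of the cells are $\Delta$-separated. Run Algorithm LMS on each of these $m$ sets, for the number of iterations that Theorem 5.1 prescribes for the bound $4\kappa/3$ and the tolerance $\varepsilon'=3\varepsilon/(8m)$. The total number of calls is as claimed. In each cell, return the polynomial that interpolates the computed steps.

Suppose $\mu\in M$ and $\|K(\mu)^{-1}\|\le\kappa$. The nodes $\nu_1,\dots,\nu_m$ in the cell of $\mu$ satisfy

$$\|K(\nu_l)^{-1}\|\le4\kappa/3,\qquad|\mu-\nu_l|\,\|K(\nu_l)^{-1}\|\le1/3.$$

Apply the identity $K(\mu)^{-1}=K(\nu)^{-1}-(\mu-\nu)K(\mu)^{-1}EK(\nu)^{-1}$ successively with $\nu=\nu_1,\dots,\nu_m$. This gives Newton's interpolation formula with remainder. It shows that the interpolant of the exact steps has residual

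$$\Big(\prod_l(\nu_l-\mu)\Big)EK(\nu_m)^{-1}\cdots EK(\nu_1)^{-1}b,$$

whose norm is at most $3^{-m}\|b\|\le\varepsilon\|b\|/2$.

A residual $r$ at $\nu_l$ adds $K(\mu)K(\nu_l)^{-1}r$, multiplied by the corresponding Lagrange polynomial, and $\|K(\mu)K(\nu_l)^{-1}\|\le4/3$. The Lebesgue constant of the nodes is at most $1+(2/\pi)\log m\le m$ [11]. These terms therefore add at most $(4/3)m\varepsilon'\|b\|=\varepsilon\|b\|/2$. □

## 6 Lower bounds

We reduce the computation of modified steps to the solution of several systems with one hidden matrix. Hidden Haar matrices are used for single systems in [4,13], and determinants measure progress in several directions in [14]. The next lemma combines these ideas in the form that we need.

**Lemma 4** *Fix $\theta\in[1/2,1)$, integers $q\ge1$ and $T\ge0$, and a matrix $\Xi=[c_1,\dots,c_q]\in\mathbb R^{q\times q}$. Put $\omega=(1-\theta^2)^{-1/2}$. Let $Q$ be a Haar distributed orthogonal $N\times N$ matrix, let $B=I-\theta Q$, and let $U$ consist of the first $q$ columns of $I_N$.*

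*Suppose a deterministic algorithm makes at most $T$ products with each of $B$ and $B^T$ and returns $\hat x_1,\dots,\hat x_q$. With probability tending to one as $N\to\infty$, uniformly over algorithms, the following hold:*

(a) $\|B^{-1}U\|\le2\omega$.

(b) *For all $\tilde c_1,\dots,\tilde c_q\in\mathbb R^q$,*

$$\prod_{k=1}^q\big(\|c_k-\tilde c_k\|+\omega\|U\tilde c_k-B\hat x_k\|\big)\ge\tfrac12|\det\Xi|\,\theta^{T+q}.$$

*Proof* Products with $B$ and $B^T$ are equivalent to products with $Q$ and $Q^T$, which we call forward and backward. Append the $q$ forward products $Q\hat x_k$ to the algorithm.

At any stage, let $\mathcal D$ be spanned by the arguments of the forward products and the results of the backward products, and put $\mathcal R=Q\mathcal D$. By invariance of Haar measure and induction on the products, the restriction of $Q$ to $\mathcal D^\perp$ is, given the past, a uniformly distributed isometry onto $\mathcal R^\perp$.

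We discard products whose results are already known. Each remaining product reveals a pair of unit vectors $v\perp\mathcal D$ and $v_+=Qv\perp\mathcal R$. In a forward step, $v$ is determined by the past and $v_+$ is uniform on the unit sphere of $\mathcal R^\perp$. In a backward step, $v_+$ is determined by the past and $v$ is uniform on the unit sphere of $\mathcal D^\perp$.

Let $\mathcal S$ be spanned by the columns of $U$, by $\mathcal D$ and $\mathcal R$, and by the predetermined member of the pair. Its dimension is bounded independently of $N$. The projection of the random member onto $\mathcal S$ therefore has mean square $O(1/N)$. By Markov's inequality, with probability tending to one, all these projections have norm at most $N^{-1/4}$. We work on this event. In this proof, asymptotic terms depend only on $\theta$, $q$ and $T$.

To prove (a), choose $m$ with $\theta^{m+1}/(1-\theta)\le1/2$. Apply the preceding observation to the particular algorithm that computes the columns of $QU,\dots,Q^mU$ in order. Suppose the columns of $U$ and the vectors computed so far have Gram matrix $I+o(1)$. The next argument then has a component of size $o(1)$ in $\mathcal D$. Its image is $v_++o(1)$, which is orthogonal to all earlier vectors up to $o(1)$. By induction, $[U,QU,\dots,Q^mU]$ has Gram matrix $I+o(1)$. The series $B^{-1}U=\sum_i\theta^iQ^iU$ now gives $\|B^{-1}U\|\le\omega+1/2+o(1)$, which proves (a).

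For (b), let $\Pi$ be the orthogonal projector onto $\mathcal D^\perp$, and define

$$V=Q(I-\Pi),\qquad\Lambda=\Pi(I-\theta V)^{-1},\qquad Y=\Lambda U.$$

For every $z$, the Cauchy–Schwarz inequality gives

$$\|(I-\theta V)z\|\ge\|z\|-\theta\|(I-\Pi)z\|\ge\omega^{-1}\|\Pi z\|.$$

Hence $\|\Lambda\|\le\omega$. Initially $Y=U$, and at every stage the range of $Y$ lies in $\mathcal S$. Use primes for the values after a step. Since $V'=V+v_+v^T$ and $\Pi'=\Pi-vv^T$, the resolvent identity gives

$$Y'=(I-vv^T+\theta\Lambda'v_+v^T)Y. \tag{6.1}$$

In a backward step, $|v^Tz|=o(1)\|z\|$ for $z\in\mathcal S$. Thus (6.1) changes $\|Y\|$ and $\det(Y^TY)$ by factors $1+o(1)$.

In a forward step, $\mathcal D'\subset\mathcal S$, so $\Pi'v_+=v_++o(1)$ and $V'v_+=o(1)$. From $\Lambda'=\Pi'+\theta\Lambda'V'$ we obtain $\Lambda'v_+=\hat v+o(1)$, where $\hat v$ is a unit vector orthogonal to $\mathcal S$. For $z\in\mathcal S$,

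$$\|(I-vv^T+\theta\hat vv^T)z\|^2=\|z\|^2-(1-\theta^2)(v^Tz)^2\ge\theta^2\|z\|^2.$$

Thus $Y'^TY'$ agrees, as a quadratic form and up to a factor $1+o(1)$, with

$$Y^TY-(1-\theta^2)Y^Tvv^TY.$$

The determinant of this matrix is at least $\theta^2\det(Y^TY)$, because $v^TY(Y^TY)^{-1}Y^Tv\le1$.

There are at most $T+q$ forward steps, so at the end

$$\|Y\|\le1+o(1),\qquad\det(Y^TY)^{1/2}\ge(1-o(1))\,\theta^{T+q}.$$

At that point $\hat x_k\in\mathcal D$, which implies $\Lambda B\hat x_k=\Pi\hat x_k=0$. Consequently,

$$Yc_k=Y(c_k-\tilde c_k)+\Lambda(U\tilde c_k-B\hat x_k).$$

Hadamard's inequality $|\det\Xi|\det(Y^TY)^{1/2}\le\prod_k\|Yc_k\|$ completes the proof. □

The constructions below share one component. Let $\kappa\ge200$, and let $\mu_1,\dots,\mu_p$ be $\Delta$-separated with $\Delta=200/\kappa$. Then $p\le\kappa/100$. Take the weights of Lemma 2, and set

$$\alpha=\frac1{4\|s\|},\qquad\theta=1-\frac{32\|s\|}{\kappa}.$$

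Since $\|s\|\le\sqrt{2p}$, we have

$$\theta\ge\tfrac12,\qquad\omega^2\le\frac{\kappa}{32\|s\|},\qquad\log\frac1\theta\le\frac{91\sqrt p}{\kappa},\qquad\|\alpha s^T\otimes B\|\le\tfrac12. \tag{6.2}$$

For primal variables $x=(x_1,\dots,x_p)\in(\mathbb R^N)^p$ and multipliers $y\in\mathbb R^N$, define

$$K_2(\mu)\triangleq\begin{bmatrix}(\mu I-D)\otimes I&\alpha s\otimes B^T\\\alpha s^T\otimes B&0\end{bmatrix}.$$

After exchanging its blocks, $K_2(\mu_j)$ is $\mathcal K_j(0,\alpha B^T)$. The hard instances are thus built from lifted matrices, with the primal and dual variables exchanged. Lemma 3 and direct substitution give

$$\|K_2(\mu_j)^{-1}\|\le\frac1{\alpha(1-\theta)}+\frac{17}\Delta\le\frac\kappa4,\qquad K_2(\mu_j)^{-1}\begin{bmatrix}0\\h\end{bmatrix}=\begin{bmatrix}e_j\otimes B^{-1}h/(\alpha s_j)\\0\end{bmatrix}. \tag{6.3}$$

In each instance only $B$ is hidden, and a call can be simulated by one product with $B$ and one with $B^T$. Suppose a randomized algorithm succeeds with $T$ calls and probability at least $2/3$ on every instance. Then some fixed value of its random seed succeeds with probability at least $2/3$ over $Q$. For large $N$, there is therefore a $Q$ for which the algorithm succeeds and the conclusions of Lemma 4 hold. We use such a $Q$ in each proof.

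**Theorem 6.1** *Let $\kappa\ge200$ and $0<\varepsilon\le10^{-2}$. For every $(200/\kappa)$-separated set $M\subset[0,1]$ of $p$ shifts,*

$$\operatorname{Comp}(M,\kappa,\varepsilon)=\Theta\big(\sqrt p\,\kappa\log(1/\varepsilon)\big).$$

*The lower bound holds even if $W$ is a known diagonal matrix and $\|K(\mu)^{-1}\|\le\kappa$ is promised for all $\mu\in M$.*

*Proof* The upper bound is Theorem 5.1. For the lower bound, take $q=p$, $\beta=8/\kappa$ and $\eta=\alpha/(2\omega)$. Introduce further primal variables $\xi\in\mathbb R^p$ and one further multiplier $\zeta$, and let

$$W=-\begin{bmatrix}D&0\\0&D\otimes I\end{bmatrix},\qquad A=\begin{bmatrix}\beta s^T&0\\-\eta U&\alpha s^T\otimes B\end{bmatrix},\qquad a=0,\qquad h=\begin{bmatrix}1\\0\end{bmatrix}.$$

Assumption 1 holds, since $\beta\|s\|\le1/8$ and $\eta\le1/8$.

We first check the conditioning. Order the variables as $(\xi,\zeta),(x,y)$. Then

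$$K(\mu_j)=\begin{bmatrix}K_1&C^T\\C&K_2\end{bmatrix},$$

where $K_2=K_2(\mu_j)$ and $C(\xi,\zeta)=(0,-\eta U\xi)$. The block $K_1$ is a permutation of $\mathcal K_j(0,\beta)$, so Lemma 3 gives $\|K_1^{-1}\|\le1/\beta+17/\Delta\le\kappa/4$.

Let $\Psi=K_2^{-1}C$. By (6.3) and Lemma 4(a), we have $C^T\Psi=0$ and $\|\Psi\|\le2\omega\eta/\alpha=1$. Hence

$$K(\mu_j)=\begin{bmatrix}I&\Psi^T\\0&I\end{bmatrix}\begin{bmatrix}K_1&0\\0&K_2\end{bmatrix}\begin{bmatrix}I&0\\\Psi&I\end{bmatrix},$$

and $\|K(\mu_j)^{-1}\|\le2\cdot(\kappa/4)\cdot2=\kappa$.

The exact solution at $\mu_j$ has zero multipliers, and

$$\xi=\frac{e_j}{\beta s_j},\qquad x=e_j\otimes\frac{\eta B^{-1}Ue_j}{\alpha\beta s_j^2}.$$

Let $(\tilde\xi,\tilde x)$ be the primal part of an $\varepsilon$-solution at $\mu_j$, and put

$$\tilde c_j=\beta s_j\tilde\xi,\qquad\hat x_j=\frac{\alpha\beta s_j}{\eta}\sum_is_i\tilde x_i.$$

The error in $\tilde\xi$ is at most $\kappa\varepsilon$, so $\|e_j-\tilde c_j\|\le8s_j\varepsilon$. The residual of the last $N$ constraints is at most $\varepsilon$, so (6.2) gives

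$$\omega\|U\tilde c_j-B\hat x_j\|\le\frac{\omega\beta s_j\varepsilon}{\eta}=\frac{64\|s\|\omega^2}{\kappa}s_j\varepsilon\le2s_j\varepsilon.$$

By (4.3) and the arithmetic–geometric mean inequality, $\prod_js_j\le2^{p/2}$. Lemma 4(b) with $\Xi=I$ now yields

$$(10\sqrt2\,\varepsilon)^p\ge\tfrac12\theta^{T+p}.$$

Thus $\theta^{T/p}\le57\varepsilon$, and by (6.2),

$$T\ge\frac{\sqrt p\,\kappa}{91}\log\frac1{57\varepsilon}.$$

For $\varepsilon\le10^{-2}$, the last logarithm is at least $0.12\log(1/\varepsilon)$. □

In this construction every exact step satisfies $d^T(W+\mu_jI)d=0$. Each of the $p$ steps therefore lacks the positive curvature for which the strategy of [1] tests.

The next result shows that the additional logarithm in Theorem 5.2 is necessary.

**Theorem 6.2** *Let $\kappa\ge200$ and $0<\varepsilon\le\kappa^{-12}$. Let $M\subset[0,1]$ be the union of $p$ intervals $[\mu_j,\mu_j+1/\kappa]$ whose left endpoints are $(200/\kappa)$-separated. Then*

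$$\operatorname{Comp}(M,\kappa,\varepsilon)=\Theta\big(\sqrt p\,\kappa\log^2(1/\varepsilon)\big).$$

*Moreover,*

$$\operatorname{Comp}([0,1],\kappa,\varepsilon)=\Theta\big(\kappa^{3/2}\log^2(1/\varepsilon)\big).$$

*Proof* The upper bounds follow from Theorem 5.2. The second lower bound follows from the first with $p=\lfloor\kappa/200\rfloor$.

Put $\ell=\log(1/\varepsilon)$, so that $\ell>63$, and fix an integer $m$ with $1\le m\le\ell/36$. Let $\nu_1,\dots,\nu_q$, with $q=mp$, enumerate the nodes $\mu_j+l/(m\kappa)$ for $0\le l<m$. Set $\tau=20/\kappa$ and $\eta=\varepsilon^{1/3}/\kappa$. With primal variables $(\xi,x)$, where now $\xi\in\mathbb R^q$, let

$$W=-\begin{bmatrix}\operatorname{diag}(\nu_i-\tau)&0\\0&D\otimes I\end{bmatrix},\qquad A=\begin{bmatrix}-\eta U&\alpha s^T\otimes B\end{bmatrix},\qquad a=\begin{bmatrix}q^{-1/2}\mathbf 1\\0\end{bmatrix},\qquad h=0.$$

Assumption 1 holds. The matrix $K(\mu)$ consists of the diagonal blocks $K_1(\mu)=\operatorname{diag}(\mu-\nu_i+\tau)$ and $K_2(\mu)$, with a coupling of norm $\eta\le1/\kappa$. For $\mu\in M$ we have $\|K_1(\mu)^{-1}\|\le\kappa/19$, and (6.3) implies $\|K_2(\mu)^{-1}\|\le\kappa/3$. Hence $\|K(\mu)^{-1}\|\le\kappa/2$.

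Let $c_k=q^{-1/2}K_1(\nu_k)^{-1}\mathbf 1$. The exact solution at $\nu_k$ satisfies

$$K_1(\xi-c_k)=\eta U^Ty,\qquad K_2(x,y)=(0,\eta U\xi).$$

Since $\|\xi\|\le\kappa$, it follows that $\|\xi-c_k\|\le\kappa^3\eta^2=\kappa\varepsilon^{2/3}$. From an $\varepsilon$-solution at $\nu_k$, form $\tilde c_k=\tilde\xi$ and $\hat x_k=(\alpha/\eta)\sum_is_i\tilde x_i$. Then

$$\|c_k-\tilde c_k\|+\omega\|U\tilde c_k-B\hat x_k\|\le\kappa\varepsilon+\kappa\varepsilon^{2/3}+\frac{\omega\varepsilon}{\eta}\le3\omega\kappa\varepsilon^{2/3}. \tag{6.4}$$

The entries of $\Xi$ are $q^{-1/2}(\nu_k-\nu_i+\tau)^{-1}$. Cauchy's determinant formula gives

$$|\det\Xi|=(\sqrt q\,\tau)^{-q}\prod_{i<k}\frac{(\nu_k-\nu_i)^2}{|(\nu_k-\nu_i)^2-\tau^2|}.$$

Two nodes in different intervals contribute a factor greater than one. Nodes $l$ and $l'$ in the same interval contribute at least $(|l-l'|/(20m))^2$. For each $l$,

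$$\prod_{l'\ne l}\frac{|l-l'|}{20m}=\frac{l!\,(m-1-l)!}{(20m)^{m-1}}\ge\frac{(m-1)!}{(40m)^{m-1}}\ge(40e)^{-(m-1)}\ge e^{-5m}.$$

Thus $|\det\Xi|\ge(\sqrt q\,\tau e^{5m})^{-q}$. Combine this with (6.4) and Lemma 4(b). Using $\theta\ge1/2$, $\omega\le\sqrt\kappa$ and $q\le m\kappa$, we obtain

$$\theta^{T/q}\le240\,\omega\sqrt q\,e^{5m}\varepsilon^{2/3}\le\kappa^3e^{6m}\varepsilon^{2/3}\le\varepsilon^{1/4}. \tag{6.5}$$

By (6.2),

$$T\ge m\sqrt p\,\kappa\,\ell/364. \tag{6.6}$$

The choice $m=\lfloor\ell/36\rfloor\ge\ell/72$ proves the result. □

The proof uses only the steps at the nodes. With $p=1$, (6.6) shows that $m\le\ell/36$ equally spaced shifts within an interval of length $1/\kappa$ cost as much as $m$ separate solves. The separation hypothesis of Theorem 6.1 therefore cannot be dropped. At high accuracy, nearby modifications can be more expensive than distant ones.

Finally, [1] also suggests modifying $W$ by increasing a regularization parameter in the objective. The resulting shift matrix may be singular, and then restarting is optimal.

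**Theorem 6.3** *Let $\kappa\ge200$, let $0<\varepsilon\le\kappa^{-12}$, and let $M\subset[0,1]$ be a $(200/\kappa)$-separated set of $p$ shifts. Replace $W+\mu I$ in (2.1) by $W+\mu R$, where the instance includes a known orthogonal projector $R$. Then the worst-case number of calls is $\Theta(p\kappa\log(1/\varepsilon))$.*

*Proof* Separate runs of MINRES give the upper bound. For the lower bound, repeat the preceding construction with $m=1$, $q=p$ and $\nu_k=\mu_k$. Use a single block $x\in\mathbb R^N$, with $s=1$, $\alpha=1/4$ and $\theta=1-32/\kappa$. Let $W$ vanish on this block, and let $R=\operatorname{diag}(I_q,0)$.

Then $K_2=\frac14\begin{bmatrix}0&B^T\\B&0\end{bmatrix}$ does not depend on $\mu$, and $\|K_2^{-1}\|\le\kappa/8$. The conditioning bound, the determinant bound, (6.4) and (6.5) hold as before. Since now $\log(1/\theta)\le64/\kappa$, (6.5) gives $T\ge p\kappa\ell/256$. □

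## 7 Final remarks

Under the hypotheses of Theorem 6.1, $p$ Hessian modifications have the worst-case cost of $\sqrt p$ primal–dual solves, and one Lanczos process attains this cost. If the number of modifications is not known beforehand, Algorithm LMS can be applied to successive groups of $1,2,4,\dots$ shifts. Under the same hypotheses, solving the first $j$ systems then takes $O(\sqrt j\,\kappa\log(1/\varepsilon))$ calls. A positive definite block diagonal preconditioner can be included by a change of variables, provided its primal block is also used as the shift matrix.

Our results count derivative products only. Algorithm LMS does $O(p(n+t))$ vector work per call, so its advantage is confined to problems in which the products dominate. For a short geometric sequence of shifts, such as the one implemented in [1], the possible gain is modest. It is largest for fine sequences and for the whole path. The lower bounds concern the computation of all the prescribed steps in sufficiently large dimension, and they do not exclude a cheaper way of finding one acceptable step. We have not tested the method numerically or analyzed it in finite precision.
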